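\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\er}{\mathord{?}}
\allowdisplaybreaks

\begin{document}
\title{Zero-Error Stop-Feedback Codes for Erasure-Type Channels Have Bounded Backoff If and Only If the Channel Is Singular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the binary erasure channel (BEC), zero-error variable-length stop-feedback (VLSF) codes deliver $k$ bits with a backoff from capacity that is bounded in $k$. We determine which erasure-type channels share this property. Here a discrete memoryless channel is of erasure type if every input has an output that identifies it. The backoff is bounded if and only if the channel is singular, meaning that all inputs that can produce a given output do so with the same probability. On every other erasure-type channel, all zero-error VLSF codes, linear or not, have backoff $\Omega(\log k)$, although full feedback still gives a bounded backoff. We also construct zero-error VLSF codes with backoff $O(k^{1/6})$ for every channel of positive capacity that satisfies the factorization condition of Csisz\'ar and Narayan. Both bounds apply to a BEC whose two inputs have different erasure probabilities in $(0,1)$, however small the fixed difference. The exact order between the two bounds is left open.
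\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} with stop feedback can tell the transmitter only that it has heard enough. Polyanskiy \emph{et al.} \cite{PPV} showed that codes for this setting, called \emph{variable-length stop-feedback (VLSF)} codes, avoid the square-root penalty paid by fixed-length codes. On the binary erasure channel (BEC) they do better still. Devassy \emph{et al.} \cite{Devassy} used fountain codes to send $k$ bits with zero error and fewer than $k+1.61$ unerased symbols on average, and asked whether this backoff from capacity is fundamental. Yang and Wesel \cite{YW} reduced it by sending the message bits before the parity bits. In both works the backoff, measured in bits, stays bounded as $k$ grows.

This paper asks whether a bounded backoff is a general feature of erasure channels. The simplest test is a BEC that erases $0$ and $1$ with slightly different probabilities. An erasure then carries some information about the input, but it rules out no message. A zero-error decoder can act only by ruling out messages, so the code must turn this information into exclusions. Block codes of constant composition do so at the end of the block, and capacity remains achievable \cite{PS,CN}. A VLSF code must do so whenever the receiver is ready to stop, and this time fluctuates on the scale $\sqrt{k}$.

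We show that this requirement has an unbounded price. The converse bounds in \cite{PPV,Devassy}, and the recent one of Yavas \cite{Yavas}, hold for codes with full feedback. No bound of that kind can detect the price, because full feedback avoids it. Our converse uses the fact that a stop-feedback transmitter does not know which past symbols were erased. Its codebook must therefore still work when a few of those erasures are undone.

The paper makes two contributions.
\begin{itemize}
\item We prove a dichotomy for erasure-type channels, those in which every input has an output that identifies it. The zero-error backoff is bounded if the channel is singular and is $\Omega(\log k)$ otherwise. In the second case stop feedback falls behind full feedback by an unbounded number of channel uses.
\item For factorizable channels of positive capacity, including the asymmetric BEC and the Z-channel, we construct zero-error VLSF codes with backoff $O(k^{1/6})$. Thus zero error does not bring back the square-root penalty on these channels.
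\end{itemize}
The two orders do not match. The converse concerns zero error only, and it does not cover the Z-channel, which is not of erasure type.

Section \ref{sec:prelim} gives definitions and earlier results. Section \ref{sec:main} describes the coding scheme and states the new bounds, which are proved in Section \ref{sec:proofs}. Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Information is measured in nats, and $z^+=\max(z,0)$. We write ``whp'' for ``with probability tending to one.'' Implied constants may depend on the channel.

Let $V(y|x)$ be a discrete memoryless channel with finite alphabets $\X,\Y$, every output reachable, and capacity $C>0$. Let $P$ be a capacity-achieving input law and $Q$ the output law it induces. Put $\imath(x;y)=\ln(V(y|x)/Q(y))$, and let $c_0$ bound the finite values of $|\imath|$. Recall that $Q$ is positive and that $\E[\imath(x;Y)\mid X=x]=C$ whenever $P(x)>0$.

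\begin{definition}
The channel $V$ is
\begin{itemize}
\item of \emph{erasure type} if, after relabeling, $\X\subseteq\Y$ and each output $x\in\X$ is reachable from the input $x$ and from no other input;
\item \emph{singular} if, for each $y$, the nonzero values of $V(y|\cdot)$ are equal;
\item \emph{factorizable} if $\imath(x;y)=\alpha(x)+\alpha'(y)$ whenever $V(y|x)>0$, for some real functions $\alpha,\alpha'$.
\end{itemize}
\end{definition}

A singular channel is factorizable with $\alpha=0$. An erasure-type channel has $P(x)=Q(x)/V(x|x)>0$ for every $x$.

\subsection{VLSF Codes}

\begin{definition}
A zero-error VLSF code with $M$ equiprobable messages assigns an infinite codeword $x_1(m),x_2(m),\dots$ to each message $m$. The receiver observes outputs until a stopping time $\tau$ of the output sequence and must then name the transmitted message $W$ with probability one.
\end{definition}

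Common randomness does not help at zero error, since one can fix a best realization. A message is \emph{compatible} with an output word if it produces that word with positive probability. We may take $\tau$ to be the first time at which only one message is compatible. With $l^*(M)$ the infimum of $\E[\tau]$ over all codes, define the \emph{backoff}
\begin{align}
\Delta(M)\triangleq C\,l^*(M)-\ln M .
\end{align}
It is nonnegative \cite{PPV}. Throughout, $k=\log_2M$ need not be an integer, and $N=\lceil(\ln M)/C\rceil$.

\subsection{Previous Results}

\begin{theorem}[Theorem 9, \cite{Devassy}]
For the BEC and every integer $k\ge1$, $\Delta(2^k)\le(\ln2)\sum_{i=1}^{k-1}\frac{2^i-1}{2^k-2^i}<1.61\ln 2$.
\end{theorem}

Yang and Wesel \cite[Theorem 3]{YW} replace this sum by a smaller quantity that depends on the erasure probability. For general channels, the standard bound needs a positive error probability.

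\begin{theorem}[Theorem 2, \cite{PPV}]
For every channel with $C>0$ and every $\epsilon\in(0,1)$, there are VLSF codes with error probability at most $\epsilon$, average length at most $l$, and $\ln M\ge Cl/(1-\epsilon)-\ln l-O(1)$.
\end{theorem}

Block decoders that never err but may give up go back to Forney \cite{Forney}; see \cite{BLS} for a survey. They achieve capacity on channels whose transition graph has no cycles \cite{PS} and, more generally, on factorizable channels \cite{CN}. Repeating a block until it is decoded then gives $\Delta(M)=o(k)$.

\section{Backoff of Zero-Error VLSF Codes}\label{sec:main}

\subsection{Tube-Constrained Random Coding Scheme}

Let $V$ be factorizable, with $\alpha$ normalized to have mean zero under $P$. Call $A_n=\sum_{j\le n}\alpha(x_j)$ the \emph{running weight} of a codeword. The log-likelihoods of two compatible codewords differ by exactly the difference of their running weights. A wrong codeword of low running weight can thus remain compatible long after it has become unlikely.

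To prevent this, we draw the codewords independently from the i.i.d.\ law $P$ conditioned on the event
\begin{align}
|A_n|\le w_n\triangleq 8N^{-1/3}\bigl(|n-N|+\sqrt N\bigr)\quad\text{for all } n\le 2N. \label{eq:tube}
\end{align}
The width balances two losses. A tube of width $w$ delays the decoder by about $w$ symbols. Keeping the running weight inside it for the $\sqrt N$ likely stopping times costs about $\sqrt N/w^2$ nats.

\subsection{Achievability}

\begin{theorem}\label{th:ach}
If $V$ is factorizable and $C>0$, then $\Delta(M)=O(k^{1/6})$. If $V$ is moreover singular, then $\Delta(M)\le1+c_0$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:pach}.
\end{IEEEproof}

The singular case is the usual random coding argument \cite{PPV,Devassy} and is included for completeness.

\subsection{Converse}

\begin{theorem}\label{th:conv}
Let $V$ be of erasure type and not singular. There is a constant $c>0$, depending only on $V$, such that $\Delta(M)\ge c\ln k$ for all sufficiently large $M$.
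\end{theorem}
\begin{IEEEproof}
See Sections \ref{sec:lemmas} and \ref{sec:pconv}.
\end{IEEEproof}

\begin{corollary}
An erasure-type channel has bounded backoff if and only if it is singular. In particular, let a channel erase input $x$ with probability $p_x\in(0,1)$ and deliver it intact otherwise. The backoff is bounded if all $p_x$ are equal. Otherwise it is $\Omega(\log k)$ and $O(k^{1/6})$.
\end{corollary}
\begin{IEEEproof}
Combine Theorems \ref{th:ach} and \ref{th:conv}. The last channel is factorizable with $\alpha(x)=\ln p_x$.
\end{IEEEproof}

The loss is caused by the restriction to stop feedback, as Burnashev's confirmation idea \cite{Burnashev} shows.

\begin{proposition}
With full feedback, every erasure-type channel has zero-error codes of average length $(\ln M)/C+O(1)$.
\end{proposition}
\begin{IEEEproof}
Use an i.i.d.\ random code. Pause whenever the information density of a message first reaches $\ln M$. The transmitter then signals whether that message is correct, by repeating one of two inputs until it is identified. This takes $O(1)$ symbols on average. A wrong message is ever tested with probability at most $1/M$. The correct one is tested after at most $(\ln M+c_0)/C$ code symbols on average.
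\end{IEEEproof}

The proof of Theorem \ref{th:conv} studies the spread of the log-likelihood under the posterior when the decoder is about $d$ symbols from finishing. If the backoff were $o(\log k)$, there would be a scale $d$ near which almost no information is wasted. At that scale three things hold. The spread is at least of order $\sqrt d$, because the channel is not singular. The spread persists as erasures are undone until only $d'\ll d$ symbols are missing. Finally, the spread is then $O(\sqrt{d'})$, since otherwise unlikely messages would survive too long. These statements contradict each other.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:ach}}\label{sec:pach}

Let $e^{-\Gamma}$ be the probability of \eqref{eq:tube} under the i.i.d.\ law. We first show $\Gamma=O(N^{1/6})$ by a standard small-deviation argument \cite{Mogulskii}. Assume that $\alpha$ has positive variance under $P$, since otherwise $\Gamma=0$.

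Cut $[0,2N]$ at the points $N\pm\lfloor N2^{-j}\rfloor$, for all $j\ge0$ with $N2^{-j}\ge\sqrt N$. To a piece of length $\ell$ assign $v=\min(\ell N^{-1/3},\sqrt\ell)$. Then $2v\le w_n$ throughout the piece, and adjacent values of $v$ differ by a factor less than $3$. Split the piece into at most $1+N^{2/3}/\ell$ blocks with lengths in $[v^2,3v^2]$. By Donsker's theorem, a walk that starts a block in $[-v,v]$ stays in $[-2v,2v]$ and ends in $[-v/3,v/3]$ with probability bounded away from zero. There are $O(N^{1/6})$ blocks in total, which proves the bound on $\Gamma$.

Let $S_n=\sum_{j\le n}\imath(X_j;Y_j)$ for the transmitted codeword, and let $\bar S_n$ be the same sum for another codeword. If the latter is compatible at time $n\le2N$, then $\bar S_n\ge S_n-2w_n$. Given $(X,Y)$, the mean of $e^{\bar S_n}$ is at most $e^\Gamma$. Markov's inequality and the union bound give
\begin{align}
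\Prob[\tau>n\mid X,Y]\le\min_{j\le n}\exp\bigl(-(S_j-\ln M-\Gamma-2w_j)^+\bigr). \label{eq:union}
\end{align}
Let $U$ be an independent exponential variable of mean one. Let $\theta$ be the first $j$ with $S_j\ge\ln M+\Gamma+2w_j+U$, capped at $2N$. By \eqref{eq:union}, $\E[\min(\tau,2N)]\le\E[\theta]$. Since $S_n-nC$ is a martingale,
\begin{align}
C\,\E[\theta]=\E[S_\theta]\le\ln M+\Gamma+2\E[w_{\theta-1}]+1+c_0. \label{eq:wald}
\end{align}
The definition of $\theta$ gives $|\theta-N|=O(\max_{n\le2N}|S_n-nC|+U+N^{1/6})$, which has mean $O(\sqrt N)$. Hence $\E[w_{\theta-1}]=O(N^{1/6})$.

Finally, $\Prob[\tau>2N]=e^{-\Omega(N)}$ by \eqref{eq:union}. After time $2N$ the code symbols are i.i.d. Each eliminates a given wrong message with a fixed positive probability, because a factorizable channel without zeros has no capacity. The expected remaining time is therefore $O(N)$, and the first claim follows. For a singular channel, drop the conditioning and the cap, and use \eqref{eq:wald} with $\Gamma=w_j=0$.

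\subsection{Three Lemmas}\label{sec:lemmas}

From now on $V$ is of erasure type and not singular. Fix an output $\er$ whose set $\A$ of possible inputs has at least two elements. For $a\in\A$ put $\nu(a)=P(a)V(\er|a)/Q(\er)$. Let $H$ be the entropy of $\nu$ and $\nu_*=\min_a\nu(a)$. Enlarge $c_0$ so that $c_0\ge\ln(1/\nu_*)$. Note that
\begin{align}
\imath(a;a)-\imath(a;\er)=\ln(1/\nu(a))>0. \label{eq:gain}
\end{align}

The first lemma says that if the outputs look i.i.d., they do not determine the information density.

\begin{lemma}\label{lem:spread}
Let $T\to\infty$, and let $X^T$ be any random input whose output $Y^T$ is within total variation distance $o(1)$ of $Q^T$. Put $S=\sum_{j\le T}\imath(X_j;Y_j)$. For any interval $\mathcal I(Y^T)$ of length $o(\sqrt T)$, we have $\Prob[S\in\mathcal I(Y^T)]\to0$.
\end{lemma}
\begin{IEEEproof}
Fix $\theta>0$. Put $V'(y|x)=V(y|x)^{1-\theta/\sqrt T}$ for $y\notin\X$, and give the remaining probability to the output $x$. For large $T$, this channel is obtained from $V$ by randomly changing outputs in $\X$. Let $Q'$ be its output law under $P$.

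For any input law, the ratio of the probabilities of $y^T$ under $V'$ and $V$ is $\E[e^{-\theta S/\sqrt T}\mid y^T]$ times a factor that does not depend on the input law. By data processing, the output of $X^T$ through $V'$ is within distance $o(1)$ of $Q'^T$. The laws $Q'^T$ and $Q^T$ are mutually contiguous, because $Q'/Q=1+O(T^{-1/2})$. Comparing $X^T$ with an input that is i.i.d.\ with law $P$, we get
\begin{align*}
\E[e^{-\theta S/\sqrt T}\mid Y^T]\,\big/\,\E_{\rm iid}[e^{-\theta S/\sqrt T}\mid Y^T]\to1\quad\text{in probability.}
\end{align*}
Put $S'=(\E_{\rm iid}[S\mid Y^T]-S)/\sqrt T$. It follows that $\E[e^{\theta S'}\mid Y^T]\to e^{\theta^2v/2}$ in probability, where $v=\E[\operatorname{Var}(\imath(X;Y)\mid Y)]$ under $P$. We have $v>0$ since $V$ is not singular.

By a diagonal argument and convexity, this convergence holds for all $\theta>0$ on sets of outputs whose probability tends to one. On these sets, tilt the conditional law of $S'$ by $e^{S'}$ and apply the continuity theorem for moment generating functions. Undoing the tilt shows that the conditional law tends to the normal law with variance $v$. That law has no atoms, so the lemma follows.
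\end{IEEEproof}

Let $E$ be a finite set and consider nonnegative functions on $(\A\cup\{\er\})^E$. Call $f$ \emph{superharmonic} if $f(\er)\ge\sum_a\nu(a)f(a)$ in each coordinate, the others being fixed. Call $g$ \emph{monotone} if $g(\er)\ge g(a)$ for all $a$ in each coordinate. Put $r=\nu_*/9$ and $\|f\|_r=(\E f^r)^{1/r}$. The next lemma is modeled on reverse hypercontractivity and its proof by tensorization \cite{MOS}.

\begin{lemma}\label{lem:rh}
Let the coordinates be independent, each equal to $a\in\A$ with probability $\gamma\nu(a)$ and to $\er$ otherwise, where $\gamma\le1/2$. If $f$ is superharmonic and $g$ is monotone, then
\begin{align*}
\E[fg]\ge e^{-\gamma^2|E|}\,\|f\|_r\|g\|_r .
\end{align*}
\end{lemma}
\begin{IEEEproof}
The functional $\|\cdot\|_r$ is increasing and concave. Applying it over some coordinates therefore preserves both properties in the others. By induction it suffices to treat $|E|=1$, with $f(\er)=g(\er)=1$. Put $h=fg$, and let $\E_\nu$ be the average over $\A$. Since $e^{-z-z^2}\le1-z\le e^{-z}$ on $[0,1/2]$, it is enough to prove
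\begin{align}
\E_\nu[1-h]\le \tfrac1r\E_\nu[1-f^r]+\tfrac1r\E_\nu[1-g^r]. \label{eq:one}
\end{align}

Let $\varphi(z)=(1-z^r)/r-(1-z)$. This function is nonnegative, and it is at least $(1-z)^2/4$ on $[0,1]$. With $\Phi=\E_\nu\varphi(h)$, inequality \eqref{eq:one} is equivalent to
\begin{align}
\tfrac1r\E_\nu[(f^r-1)(1-g^r)]\le\Phi. \label{eq:two}
\end{align}
Put $\varepsilon=\E_\nu(1-h)^+$. Then $\varepsilon\le1$, $\varepsilon^2\le4\Phi$, and $\E_\nu(1-h^r)^+\le r(\Phi+\varepsilon)$. Because $\E_\nu f\le1$ and $h\le f$, we also have $\E_\nu(f-1)^+\le\E_\nu(1-f)^+\le\varepsilon$. Only letters with $f>1$ contribute positively to \eqref{eq:two}, and for them
\begin{align*}
(f^r-1)/r\le f-1\le\varepsilon/\nu_*,\qquad 1-g^r\le(1-h^r)^++r(f-1).
\end{align*}
The left side of \eqref{eq:two} is thus at most $r\varepsilon(\Phi+2\varepsilon)/\nu_*\le9r\Phi/\nu_*=\Phi$.
\end{IEEEproof}

Now let $\mu$ be a law on $\A^E$. Draw $x\sim\mu$ and reveal its positions in a uniformly random order $j_1,j_2,\dots$. Define
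\begin{align*}
I_t=\sum_{l\le t}\ln\frac1{\nu(x_{j_l})},\qquad z_t=I_t+\ln\mu\{x':x'\text{ agrees with $x$ at }j_1,\dots,j_t\}.
\end{align*}
Thus $z_t$ is the log-likelihood ratio of the revealed values against i.i.d.\ samples of $\nu$. The third lemma says that if one law looks i.i.d.\ for appreciably longer than another, then its support is hard to rule out.

\begin{lemma}\label{lem:survive}
Let $N\to\infty$ and $|E|=\Omega(N)$. Let $s\ge0$ and $w\ge N^{0.14}$ be integers of size $O(\sqrt N)$. Let $1\le\beta\le b'=o(\ln N)$ and $\sqrt{\beta s}=o(w)$. Let $\mu_1,\mu_2$ be laws on $\A^E$, where all words in the support of $\mu_1$ have type within $O(N^{-0.4})$ of $\nu$. Suppose that for $i=1,2$, with probability at least $1/2$ under $\mu_i$,
\begin{align}
z_t\le b'\ \text{ for all }t\le s+(i-1)w,\qquad z_t\le\beta\sqrt{s/(s-t)}\ \text{ for all }t<s. \label{eq:hyp}
\end{align}
Then for $x\sim\mu_1$, with probability $N^{-o(1)}$, there is $t\le2(s+w)$ such that $I_t\ge H(s+\nu_*w/8)$ and some word in the support of $\mu_2$ agrees with $x$ at $j_1,\dots,j_t$.
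\end{lemma}
\begin{IEEEproof}
\emph{Rounds.} Put $v=(w\sqrt{s+1})^{1/2}$, so that $\sqrt s=o(v)$ and $v=o(w)$. Let $s_0=s-v$ if $s\ge2v$, and $s_0=0$ otherwise. Let $J\ge1$ be minimal with $\beta2^J\ge b'$. Set
\begin{align*}
s_l=3\cdot4^{-l}s_0\quad(1\le l<J),\qquad s_J=4^{1-J}s_0,\qquad s_{J+1}=w/2 .
\end{align*}
Round $l$ shows each position of $x$ independently with probability $s_l/|E|$. List the positions as they first appear, in random order within a round. This gives an initial segment of a uniformly random order. The expected number of repeated showings is $O(1)$.

In the \emph{reference} experiment, all shown values are replaced by independent samples of $\nu$. Let $f^i_l$ be the density of the first $l$ rounds under $\mu_i$ with respect to the reference. It is superharmonic in the entries of every round. Its logarithm exceeds the current $z_t$ by at most $c_0$ per repeated showing.

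By Kolmogorov's inequality, whp the number of showings up to round $l$ is at most $s(1-4^{-l}/2)$ for all $l<J$, at most $s$ for $l=J$, and at most $s+w$ for $l=J+1$. Also, $1/f^i_l$ is a supermartingale under $\mu_i$. So by \eqref{eq:hyp} there is a constant $c$ for which the event
\begin{align*}
\mathcal E_i=\{f^i_l/f^i_{l-1}\le e^{c\beta2^l}\text{ for all }l\le J+i-1\}
\end{align*}
has probability at least $1/4$ under $\mu_i$.

\emph{Truncation.} Let $\kappa_l=c'\beta2^l$ with $c'$ a large constant. Write $\E_l$ and $\|\cdot\|_{r,l}$ for the reference mean and norm over round $l$ alone. Put $\phi_J=f^1_J$. Let $\psi_{J+1}$ be the indicator that some word in the support of $\mu_2$ agrees with all $J+1$ rounds. Define backwards
\begin{align*}
\phi_{l-1}=\min\bigl(f^1_{l-1},\,e^{\kappa_l}\|\phi_l\|_{r,l}\bigr),\qquad
\psi_{l-1}=\min\bigl(1,\,e^{\kappa_l}\|\psi_l\|_{r,l}\bigr).
\end{align*}
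Each $\phi_l$ is superharmonic and each $\psi_l$ is monotone.

We claim that $\phi_0=\psi_0=1$. Call a history of $l$ rounds \emph{promising} for $\mu_i$ if it is possible under $\mu_i$ and gives $\mathcal E_i$ conditional probability at least $2^{-l-2}$. The empty history is promising. A promising history of $l-1$ rounds stays promising with $\mu_i$-probability at least $2^{-l-2}$, and it then obeys the ratio bound in $\mathcal E_i$. On the set of these extensions, the $\E_l$-integrals of $1$ and of $(f^i_l/f^i_{l-1})^r$ are therefore at least $2^{-l-2}e^{-c\beta2^l}\ge e^{-r\kappa_l}$. Backward induction gives $\phi_l=f^1_l$ on histories promising for $\mu_1$, and $\psi_l=1$ on those promising for $\mu_2$. This proves the claim.

\emph{Forward induction.} Call round $l$ \emph{short} if the sum of $\ln(1/\nu)$ over its values is below
\begin{align*}
s_l\bigl(H-O(N^{-0.4})\bigr)-4c_0\sqrt{s_l\kappa_l},
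\end{align*}
where the $O$-term covers the deviation of the type. Under $\mu_1$ this has probability at most $e^{-8\kappa_l}$, by the Chernoff lower-tail bound for nonnegative summands. Let $m_l$ be the reference mean of $\phi_l\psi_l$ on the event that none of the first $l$ rounds is short. Lemma \ref{lem:rh} gives $\E_l[\phi_l\psi_l]\ge e^{-3\kappa_l}\phi_{l-1}\psi_{l-1}$. Since $\phi_l\psi_l\le f^1_l$,
\begin{align*}
m_l\ge e^{-3\kappa_l}m_{l-1}-e^{-8\kappa_l}.
\end{align*}
As $m_0=1$ and $\kappa_l=2\kappa_{l-1}$, induction yields $m_J\ge e^{-8\kappa_J}$. Put $g=\E_{J+1}\psi_{J+1}$, so that $\psi_J\le e^{\kappa_{J+1}}g$. Because $\kappa_J=O(b')$, we obtain
\begin{align}
\E_{\mu_1}[\,g;\ \text{none of the first $J$ rounds is short}\,]\ge e^{-10\kappa_J}=N^{-o(1)}. \label{eq:g}
\end{align}

\emph{Last round.} After round $J$, show each position of $x\sim\mu_1$ with probability $\nu_*s_{J+1}/|E|$. Whatever $x$ is, this sample can be obtained by deleting values from a reference round $J+1$. So, given $x$ and the first $J$ rounds, some word in the support of $\mu_2$ survives with probability at least $g$.

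By the inequalities of Markov and Chebyshev, the following hold except with probability $O(N^{-0.1})$. The last round contributes at least $H\nu_*w/4$ to the sum of $\ln(1/\nu)$, at most $N^{0.1}$ showings are repeats, and there are at most $2(s+w)$ showings in all. The exceptional probability is negligible against \eqref{eq:g}. Finally, $\sum_{l\le J}\sqrt{s_l\kappa_l}=O(\sqrt{\beta s})=o(w)$. Hence $I_t\ge Hs-o(w)+H\nu_*w/4$ at the end of the last round.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:conv}}\label{sec:pconv}

Suppose that the theorem fails. Then there is a sequence of codes with $M\to\infty$ and $B\triangleq C\E[\tau]-\ln M=o(\ln N)$. Choose $b=o(\ln N)$ with $(B+1)/b\to0$. We let transmission continue after $\tau$.

\subsubsection{Scores}
For an output word $y$ of any length, define the \emph{score} of message $m$, the total mass, and the posterior by
\begin{align*}
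\lambda(m,y)=\sum_j\imath(x_j(m);y_j)-\ln M,\qquad Z(y)=\sum_me^{\lambda(m,y)},\qquad \pi_y(m)=\frac{e^{\lambda(m,y)}}{Z(y)}.
\end{align*}
Since $Z$ is the density of $Y^n$ with respect to $Q^n$, the process $1/Z(Y^n)$ is a supermartingale. Given $W$, the true score $\Lambda_n=\lambda(W,Y^n)$ has independent bounded increments of mean $C$. Thus $\E[\Lambda_\tau]=B$. Zero error gives $\Lambda_\tau=\ln Z(Y^\tau)$, so $\Prob[\Lambda_\tau\le-u]\le e^{-u}$ and $\E[\Lambda_\tau^+]\le B+1$.

Let $\tau_b$ be the first $n$ with $\ln Z(Y^n)\ge b$. On $\{\tau_b<\tau\}$, Jensen's inequality gives $\E[\Lambda_\tau\mid Y^{\tau_b}]\ge b$. Hence
\begin{align}
\Prob[\tau_b<\tau]\le(B+1)/b=o(1). \label{eq:early}
\end{align}
After any stopping time, $\Lambda_n$ visits an interval of length $\ell\ge1$ only $O(\ell)$ times on average. If $\tau_b\ge\tau$, then $\Lambda_{\tau_b}\ge b$, and the expected number of later visits to $(-\infty,0]$ is $o(1)$. Therefore, uniformly in $\ell\ge1$,
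\begin{align}
\E\,\#\{n\ge\tau_b:\Lambda_n\in[-\ell,0]\}=o(\ell). \label{eq:late}
\end{align}

For a set $\mathcal E$ of message--output pairs, put $\G(\mathcal E)=\sum_n\Prob[(W,Y^n)\in\mathcal E]$. Call $(m,y)$ \emph{overdue} if $\lambda(m,y)\ge0$ and another message is compatible with $y$. The drift of $(\Lambda_n+c_0)^+$ is nonnegative, and it equals $C$ when $\Lambda_n\ge0$. Optional stopping at $\tau$ gives
\begin{align}
\G(\text{overdue})\le(B+1+c_0)/C. \label{eq:overdue}
\end{align}

\subsubsection{Undoing erasures}
Draw an integer $n$ uniformly from $[N-2K_1\sqrt N,\,N-K_1\sqrt N]$ and put $y^{(0)}=Y^n$. To pass from $y^{(t)}$ to $y^{(t+1)}$, choose a position $j$ uniformly from the set $E_t$ of positions showing $\er$, and replace that output by $x_j(W)$. Let $\F_t$ be generated by $y^{(0)},\dots,y^{(t)}$. Write $\lambda_t$, $Z_t$, $\pi_t$ for the true score, total mass and posterior at $y^{(t)}$.

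By \eqref{eq:gain}, each step adds the same positive amount to the scores of all messages that remain compatible. So $\pi_t$ is the conditional law of $W$ given $\F_t$. Moreover, $Z_t/Z_0$ is the likelihood ratio of the revealed values against i.i.d.\ samples of $\nu$, and $1/Z_t$ is a supermartingale.

Let $-D_0$ be a median of the score under $\pi_0$. Put $\varrho(x)=V(\er|x)/V(x|x)$ for $x\in\X$, and $\varrho=0$ on other outputs. Let $n_\er(y)$ count the symbols $\er$ in $y$, and put $h(y)=\sum_j\varrho(y_j)-n_\er(y)$. Given $W$, $h(Y^n)$ is a sum of independent bounded terms of mean zero. Consider the event
\begin{align}
\sqrt N\le D_0\le K_0\sqrt N,\quad h(Y^n)\le K_0\sqrt N,\quad Z_0<e^b,\quad \text{the type of $Y^n$ is within $N^{-0.45}$ of $Q$}. \label{eq:start}
\end{align}
For suitable constants $K_0,K_1$, the first two conditions hold with probability at least $0.9$ by Chebyshev's inequality. If the first holds and the third fails, then $\tau_b<\tau$. The third holds while the fourth fails with probability at most $e^{b-\Omega(N^{0.1})}$. So \eqref{eq:start} has probability at least $1/2$.

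We condition the reveal process on \eqref{eq:start} from now on. This event lies in $\F_0$, so posteriors are unchanged. The measure $\G$ still refers to the original transmission.

The key property is that, for each fixed $K$ and every set $\mathcal E$,
\begin{align}
\E\,\#\{t\le K\sqrt N:(W,y^{(t)})\in\mathcal E\}\le O_K(1)\,\G(\mathcal E). \label{eq:transfer}
\end{align}
Indeed, given $n$ and $W$, and before conditioning, the ratio of $\Prob[y^{(t)}=y]$ to $\Prob[Y^n=y]$ is
\begin{align*}
\binom{n_\er(y)+t}{t}^{-1}\sum_{|\mathcal J|=t}\ \prod_{j\in\mathcal J}\varrho(y_j)\le\Bigl(\frac{\sum_j\varrho(y_j)}{n_\er(y)}\Bigr)^t\le e^{t\,h(y)/n_\er(y)}.
\end{align*}
This is $O_K(1)$ for all words reachable from \eqref{eq:start} in $K\sqrt N$ steps. Summing over $t$ and averaging over $n$ proves \eqref{eq:transfer}.

Call a message \emph{regular} if the type of its codeword on $E_0$ is within $N^{-0.4}$ of $\nu$. Whp the joint type of $(X^n,Y^n)$ is within $N^{-0.45}$ of its mean given $X^n$. The frequencies of the outputs in $\X$ then force the type of $X^n$ to be within $O(N^{-0.45})$ of $P$. So $W$ is regular whp. Types on $E_t$ change by only $O(N^{-1/2})$ in $O(\sqrt N)$ steps.

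Let $\sigma$ be the first $t$ with $\ln Z_t\ge2b$. We claim that whp
\begin{align}
\ln Z_t\ge-b\ \text{ for all }t,\qquad t<\sigma\ \text{ whenever }\lambda_t\le0. \label{eq:good}
\end{align}
The first part follows from the maximal inequality for $1/Z_t$. The same inequality shows that whp $\ln Z_t\ge b$ for all $t\ge\sigma$. If the second part fails, the process therefore visits a pair with score in $[-c_0,0]$ and $\ln Z\ge b$. When $\lambda_0\ge-K\sqrt N$, this visit occurs within $O(K\sqrt N)$ steps, so it has probability $o(1)$ by \eqref{eq:late} and \eqref{eq:transfer}. Letting $K\to\infty$ proves \eqref{eq:good}.

\subsubsection{The posterior scores must be concentrated}

\begin{lemma}\label{lem:conc}
Fix $\delta\in(0,1/4)$. Let $t_0=O(\sqrt N)$ be $\F_0$-measurable, let $1\le\beta_0\le3b$, and let $R\to\infty$. Let $-D$ be the lower $\delta$-quantile of the score under $\pi_{t_0}$. Suppose that whp $D\ge N^{0.3}$ and
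\begin{align}
\ln\frac{Z_{t_0+t}}{Z_{t_0}}\le\beta_0\sqrt{\frac D{D-Ht}}\quad\text{for all $t\ge0$ with } t_0+t<\sigma,\ \ D-Ht\ge\frac D{\ln^2N}. \label{eq:local}
\end{align}
Then whp $\pi_{t_0}$ gives mass at least $1-2\delta$ to scores in $[-D,\,-D+R\sqrt{\beta_0D}\,]$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal H$ be the event that $W$ is regular, $\lambda_0\ge-K\sqrt N$, and \eqref{eq:good} and \eqref{eq:local} hold. Consider histories up to $t_0$ with $D\ge N^{0.3}$ and two further properties. First, $\Prob[\mathcal H^c\mid\F_{t_0}]\le\delta/16$. Second, the conditional expected number of overdue steps up to time $K'\sqrt N$ is at most $N^{0.1}$, where $K'$ is a large constant depending on $K$. By \eqref{eq:overdue}, \eqref{eq:transfer} and Markov's inequality, these histories have probability tending to one as $N\to\infty$ and then $K\to\infty$. On them, $\mathcal H$ is consistent with $\lambda_{t_0}\le-D$. Hence $D\le K\sqrt N$ and $-b\le\ln Z_{t_0}<2b$.

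Suppose that along a sequence of such histories, mass more than $\delta$ lies above the stated interval. Put $\varepsilon=\nu_*/64$ and $u_i=(1+\varepsilon)^iR\sqrt{\beta_0D}$. Let class $i\ge0$ consist of the regular messages with scores in $(-D+u_i,-D+u_{i+1}]$. The classes given which $\mathcal H$ has probability below $3/4$ have total mass at most $\delta/4$. So some other class $\Sc_1$, with index $i$, has mass at least $q=\delta/(4(i+1)^2)$. Write $u=u_i$. All scores are below $2b$, so $u\le D+2b$ and $i=O(\ln N)$.

Let $\Sc_2$ be the set of regular messages with scores at most $-D$. It too has mass at least $q$, and given $\Sc_2$ the event $\mathcal H$ has probability at least $3/4$. Let $\mu_1,\mu_2$ be the posterior laws of the codeword on $E_{t_0}$ given $\Sc_1,\Sc_2$. We apply Lemma \ref{lem:survive} with
\begin{align*}
s=\Bigl\lfloor\frac{(D-(1+2\varepsilon)u)^+}H\Bigr\rfloor,\quad w=\Bigl\lfloor\frac u{2H}\Bigr\rfloor,\quad \beta=\beta_0+\ln\frac1q,\quad b'=3b+\ln\frac1q .
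\end{align*}
We have $\sqrt{\beta s}=o(w)$ uniformly in $i$, because $R\to\infty$.

It remains to check \eqref{eq:hyp}. For a regular message and $t\le s+w$, Chebyshev's inequality gives $I_t=Ht+o(u)$ whp. So whp a true message in $\Sc_2$ has negative score for $s+w$ more steps. If $s>0$, a true message in $\Sc_1$ has negative score for $s$ more steps whp. For both classes,
\begin{align*}
z_t\le\ln(Z_{t_0+t}/Z_{t_0})+\ln(1/q).
\end{align*}
On $\mathcal H$, \eqref{eq:good} now gives the first part of \eqref{eq:hyp}. The second part follows from the first when $(s-t)/s<1/\ln^2N$. Otherwise it follows from \eqref{eq:local}, since $(D-Ht)/D\ge(s-t)/s$.

By Lemma \ref{lem:survive}, with conditional probability $qN^{-o(1)}=N^{-o(1)}$, the true message lies in $\Sc_1$ and its score reaches
\begin{align*}
-D+u+H(s+\nu_*w/8)\ge\nu_*u/32-O(1)
\end{align*}
while a message in $\Sc_2$ is still compatible. Scores rise by at most $c_0$ per step, so this produces $\Omega(u)$ overdue steps. Since $u\ge N^{0.15}$, the second property of the history is violated.
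\end{IEEEproof}

Apply Lemma \ref{lem:conc} with $t_0=0$, $\beta_0=3b$ and $R=\ln N$. Here \eqref{eq:local} follows from \eqref{eq:good}, and $D/\sqrt N$ is bounded in probability. Since $\delta$ is arbitrary, $|\lambda_0+D_0|\le N^{0.26}$ whp.

Put $t^*=\lfloor D_0/H\rfloor$. Regularity and Hoeffding's inequality for sampling without replacement give $|\lambda_t+H(t^*-t)|\le N^{0.27}$ for all $t\le t^*$ whp. By Doob's maximal inequality, there is $\zeta\to0$ such that whp
\begin{align}
\pi_t\bigl\{m:|\lambda(m,y^{(t)})+H(t^*-t)|\le N^{0.27}\bigr\}\ge1-\zeta\quad\text{for all }t\le t^*. \label{eq:clock}
\end{align}

\subsubsection{A scale with little waste}
Put $a_t=\E[\ln(Z_{t+1}/Z_t)\mid\F_t]$. For the original transmission, put $a'_n=\E[\ln(Z(Y^{n+1})/Z(Y^n))\mid Y^n]$. Both are relative entropies and hence nonnegative. Telescoping gives
\begin{align*}
\E\sum_{t<\min(\sigma,t^*)}a_t=O(b),\qquad \E\sum_{n<\tau_b}a'_n=O(b).
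\end{align*}
Say that $y$ is \emph{at scale $d$} if $\pi_y$ gives mass more than $1/2$ to scores in $[-4Hd,-Hd/4]$. A word is at scale $d$ for at most five powers of two $d$. Let $\omega(z)=\min(z,1/z)^{1/4}$. The sum of $\omega(z/d)$ over powers of two $d$ is bounded uniformly in $z$.

There are $\Omega(\ln N)$ powers of two in $[N^{0.35},N^{0.4}]$, and $b=o(\ln N)$. So we can enlarge $\zeta\to0$, with $\zeta\ge1/\ln N$, and choose $d$ in this range such that
\begin{align}
\E\sum_{t<\min(\sigma,t^*)}a_t\,\omega\Bigl(\frac{t^*-t}d\Bigr)\le\zeta,\qquad
\E\sum_{n<\tau_b}a'_n\mathbf 1\{Y^n\text{ is at scale }d\}\le\zeta. \label{eq:scale}
\end{align}
Set $d'=\lceil\zeta d\rceil$, $t_2=t^*-d'$ and $g=\zeta^{1/4}\sqrt d$.

We verify \eqref{eq:local} at $t_0=t_2$. For $j\ge0$, follow $L=\ln(Z_t/Z_{t_2})$ from time $t_2$. Stop when $L\ge2^j$, when $t\ge\sigma$, or when $t^*-t\le d'4^{-j-1}$. By \eqref{eq:scale}, the stopped value has $\E[L]\le\zeta^{3/4}2^{(j+1)/2}$. Since $\E[e^{-L}]\le1$,
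\begin{align*}
\E[L]\ge\E[L-1+e^{-L}]\ge e^{-1}2^j\,\Prob[L\ge2^j].
\end{align*}
Summing over $j$ shows that whp $\ln(Z_t/Z_{t_2})\le\sqrt{d'/(t^*-t)}$ for all $t_2\le t<\min(\sigma,t^*)$. By \eqref{eq:clock}, $D=Hd'+O(N^{0.27})$, so \eqref{eq:local} holds with $\beta_0=2$. Lemma \ref{lem:conc}, with $\delta=0.1$ and $R=\zeta^{-1/8}$, now gives
\begin{align}
\text{whp, some score interval of length }o(g)\text{ has $\pi_{t_2}$-mass at least }0.8. \label{eq:narrow}
\end{align}

\subsubsection{The posterior scores are spread at scale $d$}
Call $y$ \emph{sharp} if $\pi_y$ gives mass at least $1-\zeta$ to scores in $[-3Hd,-Hd/2]$, and mass at least $0.01$ to some score interval $\mathcal I(y)$ of length $g$. We show that, in the original transmission,
\begin{align}
\G(\text{sharp})=o(d). \label{eq:sharp}
\end{align}
If $Y^n$ is sharp, then $\Lambda_n\in[-3Hd,0]$ with conditional probability at least $1/2$. So the expected number of sharp times is $O(d)$, and by \eqref{eq:late} those with $n\ge\tau_b$ contribute $o(d)$.

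Let $T=\lfloor Hd/(4c_0)\rfloor$. For a sharp time $n<\tau_b$, let $\eta_n$ be the total variation distance between $Q^T$ and the law of the next $T$ outputs given $Y^n$. Stop these outputs early if the word ceases to be at scale $d$ or if $\tau_b$ is reached. Then $\eta_n$ is at most the distance between the stopped laws plus the probability of stopping early. We bound the expected sums over $n$ of three terms.
\begin{itemize}
\item The relative entropies of the stopped laws sum to at most $T\zeta$, by \eqref{eq:scale}. By the Pinsker and Cauchy--Schwarz inequalities, the distances sum to $O(\sqrt{dT\zeta})$.
\item Finite scores move by at most $Hd/4$ in $T$ steps. So the word leaves scale $d$ with conditional probability at most $2\zeta$, by Doob's inequality. These probabilities sum to $O(\zeta d)$.
\item Reaching $\tau_b$ at scale $d$ implies $\tau_b<\tau$. By \eqref{eq:early}, these probabilities sum to $o(T)$.
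\end{itemize}
Hence the expected sum of the $\eta_n$ is $o(d)$. Choose $\eta\to0$ slowly, and call a sharp time $n<\tau_b$ \emph{calm} if $\eta_n\le\eta$. All other sharp times contribute $o(d)$. Let $\Sigma$ be the expected number of calm times.

Call a calm time $n$ a \emph{hit} if $\Lambda_n\in\mathcal I(Y^n)$. Divide time into blocks of length $T$, and let $\chi_l$ count the hits in block $l$. Then $\E\sum_l\chi_l\ge0.01\Sigma$. Hits at both $n$ and $n+t$ place $\Lambda_{n+t}-\Lambda_n$ in an interval of length $2g$ determined by the outputs. For $\zeta^{1/4}d\le t<T$ we have $g=o(\sqrt t)$. Lemma \ref{lem:spread}, applied given $Y^n$, then bounds the probability of both hits by $o(1)\Prob[n\text{ is calm}]$, uniformly in $n$ and $t$. Therefore $\E\sum_l\chi_l^2=o(d)\Sigma$.

Throughout any block with a hit, the true score lies in a fixed interval of length $O(d)$. So the expected number of such blocks is $O(1)$. The Cauchy--Schwarz inequality gives $\Sigma^2\le o(d)\Sigma$, which proves \eqref{eq:sharp}.

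Return to the reveal process, and draw $t_1$ uniformly from $\{t^*-2d,\dots,t^*-d\}$ using independent randomness. By \eqref{eq:transfer} and \eqref{eq:sharp}, $y^{(t_1)}$ is whp not sharp. By \eqref{eq:clock}, whp no score interval of length $g$ has $\pi_{t_1}$-mass $0.01$ or more. Let $\Sc_-$ and $\Sc_+$ be the sets of messages whose scores at $t_1$ lie more than $g/2$ below and above a posterior median, respectively. Then
\begin{align}
\text{whp,}\quad\pi_{t_1}(\Sc_-)\ge0.49\quad\text{and}\quad\pi_{t_1}(\Sc_+)\ge0.49. \label{eq:wide}
\end{align}

\subsubsection{The spread persists}
We show that the masses in \eqref{eq:wide} hardly change before $t_2$. The reason is that negatively correlated pairs of codewords do not survive together. This is an elementary analogue of Talagrand's positivity principle for spin glasses \cite{Talagrand}.

At step $t$, let $\E_{\rm ref}$ average over $j$ uniform in $E_t$ and an independent $a\sim\nu$. For compatible messages put
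\begin{align*}
F_m=\frac{\mathbf 1\{x_j(m)=a\}}{\nu(a)},\qquad \rho_t(m,m')=\E_{\rm ref}[(F_m-1)(F_{m'}-1)],\qquad \xi=\sum_m\pi_t(m)(F_m-1).
\end{align*}
The actual next observation has density $1+\xi=Z_{t+1}/Z_t\le1/\nu_*$. Hence $a_t\ge(\nu_*/2)\E_{\rm ref}\xi^2$. Define
\begin{align*}
\vartheta_t=\sum_{m,m'}\pi_t(m)\pi_t(m')(-\rho_t(m,m'))^+ .
\end{align*}

Let $\gamma=N^{-0.45}$. For $t\le t^*$ we have $|\rho_t-\rho_0|=O(N^{-1/2})$. So pairs with $\rho_0>-\gamma$ contribute at most $2\gamma$ to $\vartheta_t$. For any other pair, the product of $F_mF_{m'}$ over the first $t$ steps has reference mean at most $e^{-\gamma t/2}$. Changing measure,
\begin{align*}
\E\bigl[\pi_t(m)\pi_t(m');\,Z_t\ge Z_0/N\bigm|\F_0\bigr]\le Ne^{-\gamma t/2}\pi_0(m)\pi_0(m').
\end{align*}
Also $\Prob[Z_t<Z_0/N\mid\F_0]\le1/N$ and $\rho_t\ge-1$. For $t^*-2d\le t\le t^*$ we have $\gamma t=\Omega(N^{0.05})$, and therefore $\E[\vartheta_t\mid\F_0]\le3\gamma$.

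For a set $\Sc$ of messages, put $\xi_\Sc=\sum_{m\in\Sc}\pi_t(m)(F_m-1)$. Expanding $(\xi_\Sc+\xi_{\Sc^c})^2$ gives $\E_{\rm ref}\xi_\Sc^2\le\E_{\rm ref}\xi^2+2\vartheta_t$. The increment of the martingale $\pi_t(\Sc)$ is $(\xi_\Sc-\pi_t(\Sc)\xi)/(1+\xi)$, and its absolute value is at most one. Treating $\xi\ge-1/2$ and $\xi<-1/2$ separately, its conditional second moment is at most
\begin{align*}
4\E_{\rm ref}\xi_\Sc^2+4\E_{\rm ref}\xi^2=O(a_t+\vartheta_t).
\end{align*}
By \eqref{eq:scale}, the expected sum of this bound over $t_1\le t<\min(t_2,\sigma)$ is $O(\zeta^{3/4}+\gamma d)=o(1)$. Whp $\lambda_{t_2}<0$, so $t_2<\sigma$ by \eqref{eq:good}.

Consequently, whp both $\Sc_-$ and $\Sc_+$ have $\pi_{t_2}$-mass at least $0.4$. Score differences between compatible messages do not change in the reveal process, so these two sets are still more than $g$ apart. An interval of mass at least $0.8$ must meet both. This contradicts \eqref{eq:narrow} and proves Theorem \ref{th:conv}.

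\section{Conclusion}\label{sec:concl}

Among erasure-type channels, the bounded zero-error backoff found for the BEC in \cite{Devassy,YW} characterizes the singular ones. Any fixed departure from singularity forces a backoff of order at least $\log k$ with stop feedback, while the backoff with full feedback stays bounded. On factorizable channels, constraining the running weight keeps the backoff at $O(k^{1/6})$.

We have not determined the exact order, even for the asymmetric BEC, and our converse gives no explicit constant. The proof also relies on zero error and on outputs that identify the input. Extending it to positive error probability on these channels, or to the Z-channel, would require further ideas.

\end{document}
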